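# SHARP PENALTY THRESHOLDS FOR THE AUGMENTED LAGRANGIAN METHOD STARTED FAR FROM THE MULTIPLIER SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the penalty parameters of the augmented Lagrangian method must be when the initial dual estimate lies at a large distance $R$ from a multiplier satisfying the second-order sufficient condition. In the classical nondegenerate theory, order $R$ is enough. Fernández and Solodov asked what happens without constraint qualifications. For twice continuously differentiable data, and subproblems minimized exactly over a fixed neighborhood of the solution, we show that parameters of order $R^2$ yield unconstrained local minimizers and a convergent primal-dual sequence. The order drops to $R^{3/2}$ under pseudonormality, and to $R$ under constant rank of the subspace component. All three exponents are optimal in the worst case, and quasinormality does not improve the exponent 2: in our examples, below the threshold the first subproblem has no stationary point anywhere. We also characterize the constraints for which order $R$ keeps the subproblem minimizers near the solution. For analytic constraints the exact order of this localization threshold is $R^\alpha$, and the possible values of $\alpha$ are the rationals in $[1,2]$. Finally, the local dual rate estimates do not extend to remote starting points.

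**Key words.** Augmented Lagrangian, penalty threshold, lower bounds, second-order sufficiency, constraint qualifications, complementarity constraints.

**AMS subject classifications.** 90C30, 90C31, 90C33, 65K05.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. Put $Q=\mathbb R^l\times\mathbb R^{m-l}_+$, with polar cone $Q^\circ=\{0\}\times\mathbb R_-^{m-l}$. The nonlinear program with $l$ equalities and $m-l$ inequalities is

$$\min f(x)\quad\text{s.t.}\quad g(x)\in Q^\circ. \tag{1.1}$$

Its Lagrangian is $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$, and its augmented Lagrangian is

$$\bar L(x,\mu;\rho)=f(x)+\frac1{2\rho}\left(\|\Pi_Q(\mu+\rho g(x))\|^2-\|\mu\|^2\right),$$

where $\Pi_Q$ is the projection onto $Q$. One iteration of the augmented Lagrangian method reads

$$x^{k+1}\text{ is a local minimizer of }\bar L(\cdot,\mu^k;\rho_k)\text{ on }\mathbb R^n,\qquad \mu^{k+1}=\Pi_Q(\mu^k+\rho_kg(x^{k+1})). \tag{1.2}$$

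Let $\bar x$ be feasible, with active set $\mathcal I=\{i\mid g_i(\bar x)=0\}$ and multiplier set

$$\mathcal M=\{\mu\in Q\mid \nabla_xL(\bar x,\mu)=0,\ \langle\mu,g(\bar x)\rangle=0\}.$$

The linearized cone $\mathcal K$ consists of those $h$ for which $\langle g_i'(\bar x),h\rangle$ is zero for $i\le l$ and nonpositive for the other $i\in\mathcal I$. The second-order sufficient condition (SOSC) at $(\bar x,\bar\mu)$, $\bar\mu\in\mathcal M$, is

$$\langle\nabla^2_{xx}L(\bar x,\bar\mu)h,h\rangle>0\quad\text{for all }h\in\mathcal K\setminus\{0\}\text{ with }\langle f'(\bar x),h\rangle=0. \tag{1.3}$$

The classical theory [2] adds to (1.3) strict complementarity and the linear independence constraint qualification (LICQ). It accepts any $\mu^0$, provided the penalty parameters exceed a multiple of $1+\|\mu^0-\bar\mu\|$. Fernández and Solodov [6] removed both additional assumptions for $\mu^0$ near $\bar\mu$. Subsequent work treats noncritical multipliers [9], composite problems [7], and generalized nonlinear programs under strong variational sufficiency [18]. These analyses are also local in the dual variable.

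Two questions are posed in [6, Section 4.2]. Under SOSC alone, can larger penalty parameters compensate for a remote $\mu^0$? If so, what replaces the classical set of admissible pairs $(\mu^0,\rho)$? We are not aware of an answer in the literature.

We show that compensation is possible, but that the classical proportional rule fails. The following table summarizes Theorems 3.6 and 3.7. Here $R=\|\mu^0-\bar\mu\|$ is large, and the constraint qualifications are recalled in Section 2.

| Assumption besides SOSC | Worst-case order of the threshold |
|---|---|
| none, or quasinormality | $R^2$ |
| pseudonormality | $R^{3/2}$ |
| constant rank of the subspace component | $R$ |

The upper bounds assert convergence of (1.2) when $x^{k+1}$ is any exact minimizer of the augmented Lagrangian over a small ball around $\bar x$. As in the classical theory, the ball is independent of $\mu^0$ and $\rho_k$, and the minimizers are shown to lie in its interior. The lower bounds do not depend on such a selection. They come from analytic problems in at most two variables whose first subproblem has no stationary point at all.

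Constraint qualifications, unnecessary near $\bar\mu$, thus govern the cost of starting far from it. The relevant property is whether the local image of the constraint mapping depends on the neighborhood of $\bar x$. This question is studied in singularity theory (see [13]), where $(y,z)\mapsto(y,yz)$ is the standard example of dependence. Our examples with superlinear thresholds are modeled on that map.

Two other ingredients have precedents. That a small value of $\|\mu\|^2/\rho$ controls the minimizers of a single subproblem is a familiar type of estimate in augmented Lagrangian duality [16]. It appears in [4] as a safeguarding requirement for $\rho_k\to\infty$. Our convergence proof uses Fejér monotonicity of the multipliers, which is classical for convex problems [17]. The contributions here are the lower bounds, the classification by constraint qualifications, and the convergence of the unsafeguarded nonconvex iteration from remote multipliers with parameters of the optimal order.

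Section 2 defines the threshold. Section 3 proves the upper and lower bounds and characterizes the proportional rule. Section 4 treats analytic constraints, complementarity constraints and rates of convergence.

Norms are Euclidean, $B$ is the closed unit ball, and $U_r=\bar x+rB$. We write $\mathcal I(x)$ for the active set at a feasible point $x$, and $g_A$ for the components of $g$ indexed by $A$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 2. The penalty threshold and preliminary estimates

By Moreau's decomposition,

$$\begin{aligned}\bar L(x,\mu;\rho)&=\min_{s\in Q^\circ}\Big\{f(x)+\langle\mu,g(x)-s\rangle+\frac\rho2\|g(x)-s\|^2\Big\}\\&=f(x)+\frac\rho2\operatorname{dist}(g(x)+\mu/\rho,Q^\circ)^2-\frac{\|\mu\|^2}{2\rho}.\end{aligned} \tag{2.1}$$

In particular, $\bar L(\bar x,\mu;\rho)\le f(\bar x)$. Given $(x,\mu,\rho)$, let $s$ attain the minimum in (2.1), and put $u=g(x)-s$ and $\mu^+=\Pi_Q(\mu+\rho g(x))$. Then

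$$\mu^+=\mu+\rho u,\qquad\langle\mu^+,s\rangle=0,\qquad\nabla_x\bar L(x,\mu;\rho)=\nabla_xL(x,\mu^+). \tag{2.2}$$

SOSC enters only through the following result.

**Proposition 2.1** ([6, Proposition 3.1]). *Under (1.3) there are $\delta_0,\gamma,\rho_*>0$ and $\eta\in(0,1]$ such that*

$$\bar L(x,\nu;\rho_*)\ge f(\bar x)+\gamma\|x-\bar x\|^2$$

*for all $x\in U_{\delta_0}$ and all $\nu\in\mathcal M_0:=\mathcal M\cap(\bar\mu+\eta B)$.*

From now on we assume (1.3), fix $\delta\in(0,\delta_0]$, and write

$$X(\mu,\rho)=\operatorname{argmin}\{\bar L(x,\mu;\rho)\mid x\in U_\delta\}.$$

For $x\in U_\delta$ and $\nu\in\mathcal M_0$, Proposition 2.1 and the first line of (2.1) give

$$f(x)+\langle\nu,u\rangle+\frac{\rho_*}2\|u\|^2\ge f(\bar x)+\gamma\|x-\bar x\|^2. \tag{2.3}$$

Equivalently,

$$\langle\mu-\nu,u\rangle+\frac{\rho-\rho_*}2\|u\|^2+\gamma\|x-\bar x\|^2\le\bar L(x,\mu;\rho)-f(\bar x). \tag{2.4}$$

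The right-hand side is nonpositive for $x\in X(\mu,\rho)$. If also $\rho\ge2\rho_*$, we take $\nu=\bar\mu$ and use $at-\rho t^2/4\le a^2/\rho$ to obtain

$$\|u\|\le\frac{4\|\mu-\bar\mu\|}\rho,\qquad\gamma\|x-\bar x\|^2\le\frac{\|\mu-\bar\mu\|^2}\rho. \tag{2.5}$$

The same calculation supplies an admissible set of the kind requested in [6].

**Corollary 2.2.** *There is $\hat\eta>0$ such that, for every $(\mu,\rho,\vartheta)$ in*

$$D=\Big\{(\mu,\rho,\vartheta)\ \Big|\ \|\vartheta\|^2+\frac1\rho\|\mu-\bar\mu\|^2\le\hat\eta^2,\ \rho\ge2\rho_*\Big\},$$

*the equation $\nabla_x\bar L(x,\mu;\rho)=\vartheta$ has a solution with*

$$\|x-\bar x\|^2\le\frac{\|\vartheta\|^2}{\gamma^2}+\frac{2\|\mu-\bar\mu\|^2}{\gamma\rho}.$$

*Proof.* Let $x$ minimize $\bar L(\cdot,\mu;\rho)-\langle\vartheta,\cdot\rangle$ on $U_\delta$. The right-hand side of (2.4) is then at most $\|\vartheta\|\|x-\bar x\|\le\frac\gamma2\|x-\bar x\|^2+\frac1{2\gamma}\|\vartheta\|^2$. This gives the estimate, which places $x$ in the interior of $U_\delta$ when $\hat\eta$ is small. ∎

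Under LICQ and strong SOSC, the corresponding set in [6, Proposition 4.2] has $1/\rho^2$ in place of $1/\rho$. Theorem 3.7 will show that under SOSC alone, $1/\rho$ cannot be replaced by any weight that is $o(1/\rho)$.

We study the iteration

$$x^{k+1}\in X(\mu^k,\rho_k),\qquad\mu^{k+1}=\Pi_Q(\mu^k+\rho_kg(x^{k+1})). \tag{2.6}$$

The algorithm does not know the ball $U_\delta$. To conclude that (2.6) is a run of (1.2), we need its iterates to be interior points. For $r\in(0,\delta)$ and $R\ge1$, we therefore define the *penalty threshold*

$$T_r(R)=\inf\{\tau\ge R\mid X(\mu,\rho)\subseteq U_r\text{ for all }\rho\ge\tau\text{ and }\mu\in\bar\mu+RB\}.$$

It is finite by (2.5) and nondecreasing in $R$. The normalization $\tau\ge R$ means that we do not distinguish orders below the classical one.

We now recall the constraint qualifications. For $\{1,\dots,l\}\subseteq A\subseteq\mathcal I$, let

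$$\Lambda_A(x)=\{\lambda\in Q\mid g'(x)^\top\lambda=0,\ \lambda_i=0\text{ for }i\notin A\}.$$

* *Constant rank of the subspace component* (CRSC) [1] holds if $g'_{\mathcal I_-}(x)$ has constant rank near $\bar x$, where $\mathcal I_-=\{i\in\mathcal I\mid\langle g_i'(\bar x),h\rangle=0\ \forall h\in\mathcal K\}$. It follows from each of the Mangasarian–Fromovitz, constant rank, and constant positive linear dependence conditions.
* *Pseudonormality* [3] holds if, for each $\lambda\in\Lambda_{\mathcal I}(\bar x)$, we have $\langle\lambda,g(x)\rangle\le0$ for all $x$ near $\bar x$.
* *Quasinormality* [3] holds if there is no nonzero $\lambda\in\Lambda_{\mathcal I}(\bar x)$ for which points $x$ arbitrarily close to $\bar x$ satisfy $\lambda_ig_i(x)>0$ whenever $\lambda_i\ne0$. It follows from pseudonormality.

We use two known facts. Under CRSC, $g_{\mathcal I_-}$ vanishes at all feasible points near $\bar x$ [1]. Under quasinormality, the distance from $x$ to the feasible set is at most $C\operatorname{dist}(g(x),Q^\circ)$ for $x$ near $\bar x$ [14].

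## 3. Analysis of the threshold

We first show that (2.6) converges whenever the parameters are at least a suitable multiple of $R$. Any larger requirement comes from keeping the iterates away from the boundary of $U_\delta$.

**Proposition 3.1.** *There is $C_0>0$ with the following property. If $R\ge\max\{1,\|\mu^0-\bar\mu\|\}$ and $\rho_k\ge C_0R$ for all $k$, then every sequence satisfying (2.6) converges to $(\bar x,\hat\mu)$ for some $\hat\mu\in\mathcal M$. Moreover, $\|\mu^k-\bar\mu\|$ is nonincreasing, and*

$$\gamma\sum_{k\ge0}\rho_k\|x^{k+1}-\bar x\|^2\le\|\mu^0-\bar\mu\|^2. \tag{3.1}$$

*Proof.* Choose $\ell\ge\gamma$ such that $\|\nabla^2_{xx}L(x,\mu)\|\le\ell(1+\|\mu-\bar\mu\|)$ on $U_\delta\times\mathbb R^m$, and put $C_0=32\ell\rho_*/\gamma$. Consider one step with $\|\mu-\bar\mu\|\le R$, $\rho\ge C_0R$ and $x\in X(\mu,\rho)$. Fix $\nu\in\mathcal M_0$ and write

$$a=\|x-\bar x\|,\qquad\Delta=\|\mu^+-\nu\|^2-\|\mu-\nu\|^2.$$

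We estimate $\Delta$ in two ways. By (2.4),

$$\Delta=2\rho\langle\mu-\nu,u\rangle+\rho^2\|u\|^2\le\rho\rho_*\|u\|^2-2\gamma\rho a^2. \tag{3.2}$$

Next, (2.5) gives $\|\mu^+-\bar\mu\|\le5R$. Optimality of $x$ and (2.2) give $\langle\nabla_xL(x,\mu^+),\bar x-x\rangle\ge0$. Expanding $L(\cdot,\mu^+)$ at $x$ and $L(\cdot,\nu)$ at $\bar x$, we find

$$L(x,\mu^+)\le L(\bar x,\mu^+)+3\ell Ra^2\le f(\bar x)+3\ell Ra^2,\qquad L(x,\nu)\ge f(\bar x)-\ell a^2.$$

Since $\langle\mu^+,s\rangle=0\ge\langle\nu,s\rangle$, it follows that

$$\langle\mu^+-\nu,u\rangle\le\langle\mu^+-\nu,g(x)\rangle=L(x,\mu^+)-L(x,\nu)\le4\ell Ra^2.$$

Therefore

$$\Delta=2\rho\langle\mu^+-\nu,u\rangle-\rho^2\|u\|^2\le8\ell R\rho a^2-\rho^2\|u\|^2. \tag{3.3}$$

Let $\theta=\gamma/(16\ell R)$, so that $\theta\le1/16$ and $\theta\rho\ge2\rho_*$. Adding (3.2) and (3.3) with weights $1-\theta$ and $\theta$ yields

$$\|\mu^+-\nu\|^2\le\|\mu-\nu\|^2-\gamma\rho a^2-\rho_*\rho\|u\|^2\qquad\forall\nu\in\mathcal M_0. \tag{3.4}$$

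Taking $\nu=\bar\mu$, we see by induction that (3.4) holds at every iteration. Summation proves (3.1) and shows that $x^k\to\bar x$ and $u^k\to0$, where $u^k=(\mu^{k+1}-\mu^k)/\rho_k$. For large $k$ the iterates are interior, so

$$\nabla_xL(x^{k+1},\mu^{k+1})=0,\qquad\langle\mu^{k+1},g(x^{k+1})\rangle=\langle\mu^{k+1},u^k\rangle\to0.$$

Hence all accumulation points of the bounded sequence $\{\mu^k\}$ belong to $\mathcal M$.

Let $\mu'$ and $\mu''$ be two of them. By (3.4), $\|\mu'-\nu\|=\|\mu''-\nu\|$ for all $\nu\in\mathcal M_0$, so $\langle\mu'-\mu'',\cdot\rangle$ is constant on $\mathcal M_0$. For small $t>0$, this set contains $\bar\mu+t(\mu'-\bar\mu)$ and $\bar\mu+t(\mu''-\bar\mu)$. Thus $t\|\mu'-\mu''\|^2=0$. ∎

It remains to find the order of $T_r$. For $r\in(0,\delta]$, define

$$\Omega_r=Q^\circ-g(U_r),\qquad d_r(v)=\operatorname{dist}(v,\Omega_r)=\min_{x\in U_r}\operatorname{dist}(g(x)+v,Q^\circ).$$

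The closed set $\Omega_r$ contains $0$. It consists of the shifts of the constraints that can be satisfied within $U_r$. We measure its dependence on $r$ by

$$\omega_r(t)=\max_{\|v\|\le t}\big(d_r(v)^2-d_\delta(v)^2\big),\qquad e_r(t)=\max_{v\in\Omega_\delta\cap tB}d_r(v).$$

Neither function involves $f$. If $\|v\|\le t$, then $d_\delta(v)\le d_r(v)\le t$, and a point of $\Omega_\delta$ nearest to $v$ has norm at most $2t$. Consequently,

$$0\le\omega_r(t)\le t^2,\qquad\omega_r(t)\le2t\,e_r(2t). \tag{3.5}$$

**Proposition 3.2.** *For each $r\in(0,\delta)$ there are $r'\in(0,r)$ and $c_1,C_1>0$ such that the following hold for all $R\ge\max\{1,2\|\bar\mu\|\}$.*

(a) *If $\rho\ge C_1R$ and $\rho\,\omega_{r'}(2R/\rho)\le c_1$, then $X(\mu,\rho)\subseteq U_r$ for all $\mu\in\bar\mu+RB$.*

(b) *If $\rho>T_r(R)$, then $\rho\,\omega_r(R/(2\rho))\le C_1$.*

*Proof.* (a) Take $C_1\ge2\rho_*$. Let $x\in X(\mu,\rho)$ and $v=\mu/\rho$, so that $\|v\|\le2R/\rho$. Using the second line of (2.1), compare $x$ with a point $x'\in U_{r'}$ attaining $d_{r'}(v)$:

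$$f(x)+\tfrac\rho2d_\delta(v)^2\le f(x')+\tfrac\rho2d_{r'}(v)^2.$$

Thus $f(x)\le f(x')+c_1/2$. By (2.5), $\|u\|\le4/C_1$. Now (2.3) gives

$$\gamma\|x-\bar x\|^2\le\max_{U_{r'}}f-f(\bar x)+\frac{c_1}2+\frac{4\|\bar\mu\|}{C_1}+\frac{8\rho_*}{C_1^2}.$$

This is at most $\gamma r^2$ if $r'$ and $c_1$ are small and $C_1$ is large.

(b) Let $\|v\|\le R/(2\rho)$ and $\mu=\rho v$. Then $\|\mu-\bar\mu\|\le R$, so any $x\in X(\mu,\rho)$ lies in $U_r$. Comparison with a point $x'\in U_\delta$ attaining $d_\delta(v)$ gives

$$\tfrac\rho2\big(d_r(v)^2-d_\delta(v)^2\big)\le f(x')-f(x)\le\max_{U_\delta}f-\min_{U_\delta}f.$$

Increase $C_1$ if necessary. ∎

We say that the constraints have a *stable local image* on $U_\delta$ if

$$\forall r\in(0,\delta)\quad\exists t>0:\qquad\Omega_\delta\cap tB\subseteq\Omega_r. \tag{3.6}$$

This is the exact constraint qualification behind the proportional rule.

**Theorem 3.3.** *Assume (1.3), and let $p\ge2$.*

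(i) *We have $T_r(R)=O(R)$ for every $r\in(0,\delta)$ if and only if (3.6) holds. If (3.6) fails, then $T_r(R)/R\to\infty$ as $R\to\infty$ for all small $r$.*

(ii) *If $\omega_r(t)=O(t^p)$ as $t\downarrow0$ for every $r$, then $T_r(R)=O(R^{p/(p-1)})$ for every $r$.*

(iii) *If $\omega_r(t)\ge ct^p$ for some $r$ and all small $t$, then $T_r(R)\ge c'R^{p/(p-1)}$ for some $c'>0$ and all large $R$.*

*Proof.* (i) Under (3.6), each $\omega_{r'}$ vanishes near zero by (3.5). Proposition 3.2(a) then applies whenever $\rho/R$ is large enough.

If (3.6) fails, then for all small $r$ we have $\omega_r(t)\ge e_r(t)^2>0$ for every $t>0$. Fix $K\ge1$ and put $\rho=KR$. Then $\rho\,\omega_r(R/(2\rho))=KR\,\omega_r(1/(2K))\to\infty$. By Proposition 3.2(b), $T_r(R)\ge KR$ for all large $R$.

(ii) For $\rho\ge R$ we have $\rho\,\omega_{r'}(2R/\rho)\le CR^p/\rho^{p-1}$. Both hypotheses of Proposition 3.2(a) therefore hold once $\rho$ exceeds a large multiple of $R^{p/(p-1)}$.

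(iii) Put $\rho=2T_r(R)$. The argument in (i) shows that $R/\rho\to0$. Proposition 3.2(b) then gives $c\rho(R/(2\rho))^p\le C_1$ for large $R$. ∎

We next estimate $\omega_r$ under the standard constraint qualifications.

**Proposition 3.4.** *Under CRSC, (3.6) holds for all sufficiently small $\delta$.*

*Proof.* Choose $A\subseteq\mathcal I_-$ so that the gradients indexed by $A$ form a basis of the span of those indexed by $\mathcal I_-$ at $\bar x$. By the constant rank theorem, $g_{\mathcal I_-}(x)$ is a function of $g_A(x)$ near $\bar x$. Take $\delta$ so small that this holds on $U_\delta$, and that $g_{\mathcal I_-}$ vanishes at the feasible points of $U_\delta$.

Let $v^j\in\Omega_\delta$ tend to zero, and choose $x^j\in U_\delta$ with $g(x^j)+v^j\in Q^\circ$. All accumulation points of $\{x^j\}$ are feasible, so $g_A(x^j)\to0$.

The system $g_A(y)=0$, $g_i(y)\le0$ $(i\notin\mathcal I_-)$ satisfies the Mangasarian–Fromovitz condition at $\bar x$. To see this, choose for each $i\in\mathcal I\setminus\mathcal I_-$ a direction in $\mathcal K$ along which $g_i$ has negative derivative, and add these directions. This condition ensures that small perturbations of the right-hand side have solutions near $\bar x$ [15]. Hence there are $y^j\to\bar x$ with

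$$g_A(y^j)=g_A(x^j),\qquad g_i(y^j)+v_i^j\le0\quad(i\notin\mathcal I_-).$$

For large $j$ we have $g_{\mathcal I_-}(y^j)=g_{\mathcal I_-}(x^j)$, and so $g(y^j)+v^j\in Q^\circ$. Thus, for each $r$, eventually $v^j\in\Omega_r$. ∎

Under pseudonormality the local image may depend on the radius, but only to second order.

**Proposition 3.5.** *Under pseudonormality, if $\delta$ is sufficiently small, then $\omega_r(t)=O(t^3)$ for every $r\in(0,\delta)$.*

*Proof.* Write $\Lambda_A=\Lambda_A(\bar x)$. By Hoffman's bound for linear systems [8], there is $\kappa>0$ such that

$$\operatorname{dist}(\lambda,\Lambda_A)\le\kappa\|g'(\bar x)^\top\lambda\|$$

for each $A$ and each $\lambda\in Q$ supported in $A$. Choose $\delta$ so small that on an open set containing $U_{2\delta}$:

1. $\langle\lambda,g(x)\rangle\le0$ for all $\lambda\in\Lambda_{\mathcal I}$;
2. $\kappa\|g'(x)-g'(\bar x)\|<1$, and the error bound of [14] holds;
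3. the active set of each feasible point is contained in $\mathcal I$ and occurs at some feasible point in every neighborhood of $\bar x$.

Property 1 can be arranged because $\Lambda_{\mathcal I}$ is finitely generated, and property 3 because there are finitely many index sets.

We first claim that

$$\Lambda_A(x)=\Lambda_A\quad\text{for feasible }x\in U_{2\delta}\text{ and }A=\mathcal I(x). \tag{3.7}$$

If $\lambda\in\Lambda_A$, the nonpositive function $\langle\lambda,g(\cdot)\rangle$ vanishes at $x$. Its gradient vanishes there too, so $\lambda\in\Lambda_A(x)$. Conversely, let $\lambda\in\Lambda_A(x)$ and $\lambda'=\Pi_{\Lambda_A}(\lambda)$. By the inclusion just proved, $g'(x)^\top(\lambda-\lambda')=0$. Hence

$$\|\lambda-\lambda'\|\le\kappa\|g'(\bar x)^\top(\lambda-\lambda')\|\le\kappa\|g'(\bar x)-g'(x)\|\,\|\lambda-\lambda'\|.$$

Property 2 forces $\lambda=\lambda'$, proving (3.7).

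Now let $v\in\Omega_\delta\cap tB$, with $g(x)+v\in Q^\circ$ and $x\in U_\delta$. Let $x'$ be a feasible point nearest to $x$. Then $x'\in U_{2\delta}$, and the error bound gives $\|x-x'\|\le Ct$. Put $A=\mathcal I(x')$. For $\lambda\in\Lambda_A$, (3.7) yields

$$\langle\lambda,v\rangle\le-\langle\lambda,g(x)\rangle=-\langle\lambda,g(x)-g(x')-g'(x')(x-x')\rangle\le Ct^2\|\lambda\|.$$

Taking $\lambda=\Pi_{\Lambda_A}(v)$ shows that $v'=\Pi_{\Lambda_A^\circ}(v)$ satisfies $\|v-v'\|\le Ct^2$. Also $\|v'\|\le t$.

By property 3, for each possible $A$ we can fix in advance a feasible point $x^A\in\operatorname{int}U_r$ with active set $A$. By (3.7), $v'\in\Lambda_A(x^A)^\circ$. The Farkas lemma therefore shows that the system

$$\langle g_i'(x^A),h\rangle+v_i'=0\quad(i\le l),\qquad\langle g_i'(x^A),h\rangle+v_i'\le0\quad(i\in A,\ i>l)$$

is solvable. By Hoffman's bound it has a solution with $\|h\|\le Ct$.

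For small $t$, the point $x^A+h$ lies in $U_r$ and satisfies $g_i(x^A+h)+v_i<0$ for $i\notin A$. By Taylor's formula, it violates the shifted constraints indexed by $A$ by $O(t^2)$. The constants are uniform because there are finitely many points $x^A$. Thus $e_r(t)=O(t^2)$, and (3.5) completes the proof. ∎

We can now prove the upper bounds.

**Theorem 3.6.** *Assume (1.3). Put $\alpha=2$; under pseudonormality one may take $\alpha=3/2$, and under CRSC $\alpha=1$. For each sufficiently small $\delta>0$ there is $C>0$ with the following property. If $\mu^0\in\mathbb R^m$ is arbitrary and*

$$\rho_k\ge C(1+\|\mu^0-\bar\mu\|)^\alpha\qquad\text{for all }k,$$

*then every sequence satisfying (2.6) has $x^{k+1}\in U_{\delta/2}$ for all $k$, and so is a run of (1.2). It satisfies (3.1) and converges to $(\bar x,\hat\mu)$ for some $\hat\mu\in\mathcal M$.*

*Proof.* Theorem 3.3 gives $T_{\delta/2}(R)=O(R^\alpha)$, using (3.5), Proposition 3.5 or Proposition 3.4 in the respective cases. Choose $C$ so that $CR^\alpha>\max\{T_{\delta/2}(R),C_0R\}$ for all $R\ge1$, and put $R=1+\|\mu^0-\bar\mu\|$. Proposition 3.1 gives convergence and keeps every $\mu^k$ in $\bar\mu+RB$. The definition of $T_{\delta/2}$ gives the remaining assertion. ∎

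None of these exponents can be reduced, even if $x^{k+1}$ may be any stationary point in the whole space.

**Theorem 3.7.** *For each $\alpha\in\{1,3/2,2\}$ there is a problem (1.1) with real-analytic data and $n\le2$ such that:*

(i) *$\bar x=0$ is the unique global solution, $0\in\mathcal M$, and SOSC holds at every multiplier;*

(ii) *LICQ holds at $\bar x$ if $\alpha=1$, pseudonormality if $\alpha=3/2$, and quasinormality if $\alpha=2$;*

(iii) *for every $R\ge576$ there is $\mu\in Q$, with $\|\mu\|=R$ and $\operatorname{dist}(\mu,\mathcal M)\ge R/\sqrt2$, such that $\bar L(\cdot,\mu;\rho)$ has no stationary point in $\mathbb R^n$ whenever $0<\rho<R^\alpha/576$.*

*Proof.* For $\alpha=1$, take $f=0$, the equality constraint $\arctan x=0$, and $\mu=R$. Here $\mathcal K=\{0\}$ and $\mathcal M=\{0\}$. The derivative of $\bar L$ is $(R+\rho\arctan x)/(1+x^2)$, which is positive in the stated range.

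For the other cases write $x=(y,z)$ and consider

$$\min\ \varphi(z)\quad\text{s.t.}\quad-y\le0,\qquad y-\psi(y)w(z)\le0, \tag{3.8}$$

where

$$\varphi(z)=\frac{z^2}{1-z+z^2},\qquad w(z)=\frac14+\frac{\arctan z}8,\qquad\psi(y)=\begin{cases}y,&\alpha=2,\\[2pt] \dfrac{y^2}{1+y^2},&\alpha=3/2.\end{cases}$$

Since $0<w<1/2$ and $|\psi(y)|\le|y|$, the second constraint function $g_2$ has the sign of $y$. The feasible set is thus the line $y=0$, and the origin is the unique global solution.

At the origin, $\mathcal M=\Lambda_{\mathcal I}(0)$ is the ray generated by $(3/4,1)$ if $\alpha=2$, and by $(1,1)$ if $\alpha=3/2$. Moreover, $\mathcal K=\{0\}\times\mathbb R$, and $\partial^2L/\partial z^2=2$ at the origin for every multiplier. This proves (i).

The two constraint functions are never positive together, which gives quasinormality. For $\alpha=3/2$ their sum is $-\psi(y)w(z)\le0$, which gives pseudonormality. This proves (ii).

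Take $\mu=(R,0)$, whose distance to either ray is at least $R/\sqrt2$. At a stationary point $(y,z)$ of $\bar L(\cdot,\mu;\rho)$,

$$\mu_1^+=\mu_2^+\big(1-\psi'(y)w(z)\big),\qquad\varphi'(z)=\mu_2^+\psi(y)w'(z), \tag{3.9}$$

where $\mu_1^+=\max\{0,R-\rho y\}$ and $\mu_2^+=\max\{0,\rho g_2(y,z)\}$. If $y\le0$, then $\mu_2^+=0<\mu_1^+$, contradicting the first equation. Hence $y>0$ and $\rho y/2\le\mu_2^+\le\rho y$. As $\psi'(y)>0$, the first equation gives $R-\rho y\le\mu_1^+\le\mu_2^+\le\rho y$. Therefore

$$y\ge\frac R{2\rho},\qquad\mu_2^+\ge\frac R4.$$

The second equation in (3.9) now forces

$$\varphi'(z)=\frac{z(2-z)}{(1-z+z^2)^2}>0,$$

so $0<z<2$. On this interval $\varphi'\le16/9$ and $w'\ge1/40$. Thus $\mu_2^+\psi(y)\le72$. Since $\psi$ increases on $(0,\infty)$,

$$R\,\psi\Big(\frac R{2\rho}\Big)\le288.$$

For $\alpha=2$, this says $\rho\ge R^2/576$. For $\alpha=3/2$, it says $R^3\le288(4\rho^2+R^2)$, which for $R\ge576$ implies $\rho\ge R^{3/2}/48$. This proves (iii). ∎

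## 4. Further consequences and limitations

### 4.1. The exponent of an analytic constraint system

For analytic constraints, the threshold of each individual problem has an exact order.

**Theorem 4.1.** *Assume (1.3), and let $g$ be real-analytic near $U_\delta$. There is a rational $\alpha\in[1,2]$, determined by the constraints and $U_\delta$, such that for every sufficiently small $r$ there are $c,C>0$ with*

$$cR^\alpha\le T_r(R)\le CR^\alpha\qquad\text{for all large }R.$$

*Every rational number in $[1,2]$ occurs for a polynomial problem in two variables.*

*Proof.* The function $(r,t)\mapsto\omega_r(t)$ is globally subanalytic, since it is obtained from $g|_{U_\delta}$ by semialgebraic operations, minima and maxima. We use the piecewise uniform asymptotics of such functions [5, Section 4]. There is a finite set of rationals such that, for each $r$, either $\omega_r$ vanishes near zero, or $\omega_r(t)/t^{p(r)}$ has a finite nonzero limit as $t\downarrow0$ for some $p(r)$ in that set. Put $p(r)=\infty$ in the first case.

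By (3.5), $p(r)\ge2$. Since $\omega_r$ is nonincreasing in $r$, the function $p(r)$ is monotone. It takes finitely many values, so it equals a constant $p$ for small $r$. Theorem 3.3 gives the assertion with $\alpha=p/(p-1)$, or $\alpha=1$ if $p=\infty$.

Linear constraints give $\alpha=1$ by Proposition 3.4. For integers $1\le a\le b$ and $\delta\le1$, consider

$$\min\ y^2+z^2\quad\text{s.t.}\quad y^a=0,\qquad y^bz=0,$$

with $\bar x=0$ and $\bar\mu=0$. If $v=-g(y,z)\in\Omega_\delta\cap tB$, then $|y|\le t^{1/a}$. Replacing $z$ by $0$ shows that $e_r(t)\le t^{b/a}$ for small $t$. Hence $\omega_r(t)=O(t^{1+b/a})$.

For the reverse estimate let $v=-(t,t)$ with $t$ small. The point $(t^{1/a},\delta/2)$ gives

$$d_\delta(v)\le t-\tfrac\delta2t^{b/a}.$$

Any point of $U_r$ with $\|g(y,z)+v\|\le t$ has $|y|^a\le2t$, and so

$$d_r(v)\ge t-r(2t)^{b/a}.$$

For $r\le2^{-2-b/a}\delta$, these inequalities give $\omega_r(\sqrt2\,t)\ge\frac\delta8t^{1+b/a}$. Thus $p=1+b/a$ and $\alpha=1+a/b$. ∎

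### 4.2. Complementarity constraints

The worst exponent occurs in a standard class of degenerate problems to which the method is applied (see [11]). Suppose (1.1) consists of ordinary constraints together with

$$-G_j(x)\le0,\qquad-H_j(x)\le0,\qquad G_j(x)H_j(x)\le0,\qquad j=1,\dots,N.$$

Label each pair so that $H_j(\bar x)=0$, and put $P=\{j\mid G_j(\bar x)>0\}$.

**Proposition 4.2.** *Let $\bar\mu\in\mathcal M$ and $1\in P$. Suppose that the gradients at $\bar x$ of the active ordinary constraints, of all $H_j$, of the $G_j$ with $j\notin P$, and of $G_1$ are linearly independent. Obtain $\mu$ from $\bar\mu$ by adding $R$ to the component for $-H_1\le0$. Then there are $r,c>0$ such that, for all large $R$ and all $0<\rho<cR^2$, the function $\bar L(\cdot,\mu;\rho)$ has no stationary point in $U_r$.*

The hypothesis is the usual linear independence condition for complementarity constraints, with the single gradient $G_1'(\bar x)$ added.

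*Proof.* Let $x\in U_r$ be stationary, with $r$ small. Constants below are independent of $x$, $r$, $R$ and $\rho$, and functions are evaluated at $x$. The components of $\mu^+$ for constraints inactive at $\bar x$ vanish. For $j\in P$, $G_j$ is bounded above and away from zero.

Let $a_j$ and $\xi_j$ be the components of $\mu^+$ for $-H_j\le0$ and $G_jH_j\le0$. Let $\bar a_j$ and $\bar\xi_j$ be those of $\bar\mu$. Put

$$\beta=\sum_{j\in P\setminus\{1\}}\xi_j|H_j|.$$

The equation $\nabla_xL(x,\mu^+)=0$ expresses $-f'-\sum_{j\in P\setminus\{1\}}\xi_jH_jG_j'$ as a combination of the listed gradients, which remain uniformly independent near $\bar x$. Its coefficients therefore satisfy

$$|\xi_jG_j-a_j|\le C(1+\beta)\quad(j\in P),\qquad\xi_1|H_1|\le C(1+\beta). \tag{4.1}$$

Take $j\in P\setminus\{1\}$. If $H_j\le0$, then $\xi_j\le\bar\xi_j$. If $H_j>0$, then $a_j\le\bar a_j$, and (4.1) gives $\xi_j\le C(1+\beta)$. Since $|H_j|\le Cr$, we obtain $\beta\le Cr(1+\beta)$. Thus $\beta\le1$ for small $r$.

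For $j=1$, (4.1) now gives

$$R-\rho H_1\le a_1\le\xi_1G_1+C\le C\big(1+\rho\max\{0,H_1\}\big).$$

For large $R$ this forces $\rho H_1\ge cR$. Since $\xi_1\ge\rho G_1H_1$, the last inequality in (4.1) yields $C\ge\rho G_1H_1^2\ge cR^2/\rho$. ∎

Under SOSC, this and (2.5) show that $T_r(R)$ has exact order $R^2$ for all small $r$.

### 4.3. Rates of convergence

For $\mu^0$ near $\bar\mu$, [6, Theorem 3.4] gives linear convergence, and superlinear convergence if $\rho_k\to\infty$. From a remote start, the limit in Theorem 3.6 can be a critical multiplier, and attraction to such multipliers is known to slow convergence [10, 12]. The following construction shows that, for $C^2$ data, no prescribed growth of the penalty parameters guarantees any dual rate.

**Proposition 4.3.** *Let $\varepsilon_k$ decrease strictly to zero, and let $P_k\ge1$ be nondecreasing. There is $f\in C^2(\mathbb R)$ such that the problem $\min\{f(x)\mid x^2=0\}$ satisfies SOSC at every multiplier $\mu>-1$ and has the following property. If $\mu^0<-1$, $\inf_k\rho_k>0$, $\rho_k=O(P_k)$, and the subproblems are solved globally, then $\mu^k\to-1$ and $|\mu^k+1|>\varepsilon_k$ for infinitely many $k$.*

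*Proof.* Put $\tau_j=2^{-j}/P_j$ and

$$\chi(t)=2\sum_{j\ge0}(\varepsilon_j-\varepsilon_{j+1})\frac t{t+\tau_j},\qquad t\ge0.$$

This function is continuous, concave, strictly increasing, and $C^1$ on $(0,\infty)$. It satisfies $\chi(0)=0$ and $\chi(\tau_k)\ge\varepsilon_k$. Define $f$ by $f(0)=0$ and $f'(x)=2x(1+\chi(|x|))$. Concavity gives $0\le t\chi'(t)\le\chi(t)$, so $f\in C^2$ and $f''(0)=2$. Hence SOSC holds for $\mu>-1$.

Write $\zeta_k=-1-\mu^k$. The derivative of the $k$th subproblem is $2x(\chi(|x|)+\rho_kx^2-\zeta_k)$. If $\zeta_k>0$, its minimizers are $\pm t_k$ with $t_k>0$, and

$$\zeta_{k+1}=\zeta_k-\rho_kt_k^2=\chi(t_k)>0.$$

Thus $\sum_k\rho_kt_k^2\le\zeta_0$, so $t_k\to0$ and $\zeta_k\to0$.

Suppose $\zeta_k\le\varepsilon_k$ for all large $k$. Then $\chi(t_k)\le\varepsilon_{k+1}<\chi(\tau_k)$, so $t_k\le\tau_k\le1$. Concavity also gives $t_k\le\zeta_{k+1}/\chi(1)$. Therefore

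$$\zeta_k=\zeta_{k+1}+\rho_kt_k^2\le(1+C2^{-k})\zeta_{k+1}.$$

Since $\prod_k(1+C2^{-k})<\infty$, this contradicts $\zeta_k\to0$. ∎

The boundedness of the penalty parameters in [6, Corollary 4.1] does not extend to remote starts either. The rule considered there multiplies $\rho_k$ by a fixed factor greater than one unless the Karush–Kuhn–Tucker residual has decreased by a fixed ratio. In our example the residual at $(x^{k+1},\mu^{k+1})$ is $t_k^2$. If the parameters stayed bounded, then $t_k^2$, and hence $\zeta_k=\sum_{j\ge k}\rho_jt_j^2$, would decay geometrically. For $P_k=1$ and $\varepsilon_k=1/(k+1)$ this is impossible, however large $\rho_0$ is.

## 5. Concluding remarks

Under SOSC alone, and with exact minimization over a fixed neighborhood, the augmented Lagrangian method converges from any initial multiplier if the penalty parameters are large enough. The worst-case requirement is quadratic in the initial dual error. It has order $3/2$ under pseudonormality and is linear under CRSC.

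Our lower bounds in Theorem 3.7 hold for every selection of stationary points. The problem-by-problem statements in Theorems 3.3 and 4.1 concern minimizers over a fixed ball, and other selections may have smaller thresholds on particular problems. We have not treated the convergence of inexact iterations from remote multipliers. The corresponding exponents for nonpolyhedral cones also remain to be determined.

## References

[1] R. Andreani, G. Haeser, M.L. Schuverdt, and P.J.S. Silva. Two new weak constraint qualifications and applications. *SIAM J. Optim.*, 22:1109–1135, 2012.

[2] D.P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, New York, 1982.

[3] D.P. Bertsekas and A.E. Ozdaglar. Pseudonormality and a Lagrange multiplier theory for constrained optimization. *J. Optim. Theory Appl.*, 114:287–343, 2002.

[4] E.G. Birgin, A. De Marchi, and P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

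[5] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

[6] D. Fernández and M.V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. *SIAM J. Optim.*, 22:384–407, 2012.

[7] N.T.V. Hang and E. Sarabi. Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627, 2023.

[8] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[9] A.F. Izmailov, A.S. Kurennoy, and M.V. Solodov. Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. *Comput. Optim. Appl.*, 60:111–140, 2015.

[10] A.F. Izmailov and M.V. Solodov. On attraction of linearly constrained Lagrangian methods and of stabilized and quasi-Newton SQP methods to critical multipliers. *Math. Program.*, 126:231–257, 2011.

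[11] A.F. Izmailov, M.V. Solodov, and E.I. Uskov. Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints. *SIAM J. Optim.*, 22:1579–1606, 2012.

[12] A.F. Izmailov and E.I. Uskov. On the influence of the critical Lagrange multipliers on the convergence rate of the multiplier method. *Comput. Math. Math. Phys.*, 52:1504–1519, 2012.

[13] C. Joiţa and M. Tibăr. The local image problem for complex analytic map germs. arXiv:1810.05158.

[14] L. Minchenko and A. Tarakanov. On error bounds for quasinormal programs. *J. Optim. Theory Appl.*, 148:571–579, 2011.

[15] S.M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.*, 13:497–513, 1976.

[16] R.T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM J. Control*, 12:268–285, 1974.

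[17] R.T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1:97–116, 1976.

[18] R.T. Rockafellar. Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming. *Math. Program.*, 199:375–420, 2023.
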